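# WHEN DO NODE INCENTIVES CREATE PURE NODES IN DIRECTED NETWORKS?

Claude

*Autonomous unpublished manuscript*

The Producer-Consumer Model (PCM) assumes that competition for followers makes every producer write on one topic. Methods for mixed-membership networks rely on a weaker assumption, that each topic has some "pure" nodes. We determine when incentives deliver these properties. In our model, producers of unequal ability divide their effort among topics and gain followers according to their rank on each. Their relative talents for the topics are bounded and independent of ability. An equilibrium always exists. Suppose that ability has tail index $\alpha$, and that the rewards to rank have tail index $\beta$ on every topic. If $\alpha>\max(\beta,1)$, then in every equilibrium the most popular producers are asymptotically single-topic. If $\alpha<\beta$, they draw a nonvanishing share of their followers from every topic. This covers all symmetric equilibria of the many-player Colonel Blotto game with private budgets and Zipf prizes. When producers differ only in ability and the rewards have a strictly decreasing density, we also give a necessary and sufficient condition for the whole network to follow PCM in equilibrium. Finally, in the single-topic regime, the topics can be estimated consistently from the nodes of highest in-degree.

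*Key words and phrases.* Colonel Blotto game, mixed membership, pure nodes, regular variation, social networks.

## 1. Introduction.

Who follows whom on a social network carries information about the topics that people care about. This information is easiest to extract when some accounts are followed for one topic only. The followers of such an account are then a sample from that topic's audience.

The Producer-Consumer Model of Chakrabarti (2017) takes every account to be of this kind. Its justification is strategic: readers seek out experts, so a writer who wants readers should concentrate on one subject. The argument is informal, and the model contains no choices or payoffs. Much of the mixed-membership literature assumes that each community has at least one pure node, again without a mechanism that would produce one.

*Specialists and generalists.* The strategic argument is not self-evident. A very able writer could be near the top on several subjects at once. Moreover, when her rivals specialize, a small effort on a second subject puts her ahead of all those who ignore it. This raises three questions. *When does competition make the leading producers pure? When does it make all producers pure? What does the answer imply for recovering topics from the network?*

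A rough calculation suggests an answer to the first question. Let a fraction $a^{-\alpha}$ of producers have ability above $a$, and let the producer at upper quantile $q$ of a topic receive $q^{-1/\beta}$ followers. If everyone specializes, effort $a$ earns about $a^{\alpha/\beta}$ followers. This is convex when $\alpha>\beta$, so specialization looks self-consistent.

The calculation does not show that any equilibrium behaves in this way, let alone all of them. The return to effort is itself determined by the producers' choices. Those who split their effort leave some ranks cheap, and cheap ranks reward further splitting. Nor can we inspect a formula for the equilibrium, since the competition is a Colonel Blotto game with private budgets, which has been solved only in special cases. We instead prove a comparison principle that bounds the return to effort in every equilibrium.

1.1. *Our contributions.*

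*Model*: We formulate the competition as a game with any number of topics, unequal audiences, and producers who differ in both ability and talent. We prove that it has an equilibrium whenever ability is continuously distributed with unbounded support (Proposition 3.1).

*A threshold for pure nodes*: Our main result is Theorem 4.1. Under regular variation, the most popular producers are asymptotically pure if $\alpha>\max(\beta,1)$, and are mixed across all topics if $\alpha<\beta$. Light-tailed abilities count as $\alpha=\infty$. The theorem holds for every equilibrium and needs no shape assumption outside the tails. For $\beta\ge1$ it leaves only the line $\alpha=\beta$, and we show that for $\beta>1$ both behaviors occur on that line.

*An exact criterion for PCM*: For producers who differ only in ability, and under a decreasing-density condition, we characterize the markets that have a fully single-topic equilibrium (Theorem 4.3). A strict form of the criterion makes every equilibrium single-topic.

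*Inference*: In the pure regime, the nodes of highest in-degree reveal the audiences of the topics, with no linear independence or separability condition on those audiences (Corollary 4.4). In the mixed regime, the audiences can be unidentifiable.

Section 2 discusses earlier work, and Section 3 defines the game. Section 4 states the results, Section 5 works out two examples, and Section 6 concludes. The proofs are in the Supplementary Material at the end.

## 2. Related work.

Pure nodes underlie the identifiability and consistency results of Zhang, Levina and Zhu (2014), Jin, Ke and Luo (2017), and Mao, Sarkar and Chakrabarti (2017). These papers treat memberships as given. Chakrabarti (2017) proposed incentives as the reason for pure producers, and that proposal is our starting point.

The closest game-theoretic work is by Adamo and Matros (2009), who study the Blotto game with private budgets. Under a concavity condition, they find an equilibrium in which every player spreads her budget in proportion to the values of the battlefields. Our second example is of this type. Myerson (1993) treats rank-order rewards when budgets hold only in expectation. Boix-Adserà, Edelman and Jayanti (2021) construct equilibria for many players with equal budgets. Liu et al. (2024) allow unequal budgets that hold in expectation. They show that generic player-specific values lead players to contest about one battlefield on average when there are many players. In our model, budgets hold exactly and all players value a follower equally. Deng et al. (2022) study parallel rank-order contests in which each contestant may enter only one, so that specialization is a rule of the game.

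The idea that convex returns favor specialization goes back at least to Rosen (1983), and sorting by comparative advantage to Roy (1951). Gabaix and Landier (2008) obtain power laws for pay by matching the tails of talent and firm size, much as in our rough calculation. Jagadeesan, Garg and Steinhardt (2023) characterize when producers on a recommender platform separate into several genres, in terms of user vectors and production costs. We know of no earlier result that determines, for all equilibria, how the leading players divide their private budgets.

Our proofs borrow three ideas. The existence argument adapts the payoff security of Reny (1999). The comparison principle is a continuum relative of the overdemanded sets of Demange, Gale and Sotomayor (1986). The use of a decreasing reward density in Theorem 4.3 is related to the uniqueness argument of Bayraktar and Zhang (2016) for convex rank-based rewards.

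## 3. Modeling competition for followers.

The model has three ingredients.

*Limited effort.* Time spent on one topic is not available for another.

*Attention follows rank.* Consumers interested in a topic favor the producers who are best at it.

*Unequal producers.* Producers differ in overall ability, and may also be better suited to some topics than to others.

3.1. *Model specification.* There are $K\ge2$ topics and a unit mass of producers.

*Types*: A producer has an ability $A>0$ with continuous distribution function $G$. We write $\bar G=1-G$ and assume that $\bar G(a)>0$ for all $a$. She also has a talent vector $\sigma\in[\sigma_0,1]^K$, where $\sigma_0>0$. The vector $\sigma$ is independent of $A$, and its distribution is otherwise arbitrary.

*Effort*: She chooses $e\in[0,1]^K$ with $\sum_te_t\le1$. Her quality on topic $t$ is $X_t=A\sigma_te_t$. A *profile* is a joint law of $(A,\sigma,e)$ with the given law of types.

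*Rewards*: If a fraction $q$ of the producers outrank her on topic $t$, she expects $r_t(q)$ followers from it. Each $r_t$ is continuous, nonincreasing, nonnegative and integrable on $(0,1]$. We put $r_t(0)=r_t(0+)$. Ties are broken at random, so quality $z$ earns

$$\varphi_t(z)=\text{the average of } r_t \text{ over } [P(X_t>z),\,P(X_t\ge z)]. \tag{3.1}$$

If the interval is a single point, the average is the value at that point. We call the law of types, together with $r_1,\dots,r_K$, a *market*.

*Equilibrium*: Define

$$Y_t=\varphi_t(X_t),\qquad S=\sum_tY_t,\qquad V(a,\sigma)=\sup_e\sum_t\varphi_t(a\sigma_te_t).$$

Thus $S$ is the producer's popularity, and $V$ is the best that her type can achieve. A profile is an *equilibrium* if $S=V(A,\sigma)$ almost surely.

*Finitely many producers*: Suppose that $M$ producers have independent private types, and that rank $j$ on topic $t$ brings $\rho_{tj}\ge0$ followers, where $\rho_{tj}$ is nonincreasing in $j$. Against $M-1$ rivals drawn independently from a profile, the expected reward is (3.1) with

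$$r_t(q)=E\,\rho_{t,\,1+\mathrm{Bin}(M-1,q)}. \tag{3.2}$$

The equilibria of this market are exactly the symmetric Bayes–Nash equilibria of the $M$-player game. For $\sigma\equiv(1,\dots,1)$, it is the Colonel Blotto game with private budgets and rank-order prizes.

*The network*: Topic $t$ has an audience $\mu_t$, which is a distribution on consumers. A producer receives $D\sim\mathrm{Poisson}(S)$ follows, drawn independently from

$$\eta=\sum_t\frac{Y_t}{S}\,\mu_t. \tag{3.3}$$

This is a mixed-membership model whose membership vectors $Y/S$ are set by the equilibrium. If $Y/S$ is a coordinate vector $\mathbf 1_t$, the producer is pure. She is then a PCM producer of maximal purity, with $\mu_t(u)$ proportional to consumer $u$'s interest in topic $t$.

PROPOSITION 3.1. *Every market has an equilibrium. In every equilibrium, each $\varphi_t$ is finite, and $Y_t$ has the law of $r_t(U)$, where $U$ is uniform on $(0,1)$.*

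Hence the distribution of followers within each topic is fixed in advance. The equilibrium decides which rewards go to the same producer.

## 4. Analysis and inference.

We first study the most popular producers, then the whole population, and finally the recovery of topics.

*Tail conditions.* We say that ability has tail index $\alpha\in(0,\infty]$ if

$$\bar G(xa)/\bar G(a)\to x^{-\alpha}\qquad\text{as }a\to\infty,\text{ for every }x>1. \tag{4.1}$$

For $\alpha=\infty$ the limit is zero. This case includes the exponential, gamma and lognormal distributions.

To cover finite games as well, we consider a sequence of markets with a common law of types and with rewards $r_t^n$. We assume that there are $q_n\to0$ and $b_n>0$ such that

$$r_t^n(q_nu)/b_n\to(p_t/u)^{1/\beta}\qquad\text{for every }u>0\text{ and every }t, \tag{4.2}$$

where $0<\beta<\infty$, $p_t>0$ and $\sum_tp_t=1$. A *star* is a producer with $S>b_n$.

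The simplest instance is one fixed market in which $r_t(q)\sim p_t^{1/\beta}r(q)$ as $q\to0$, where $r$ is continuous and regularly varying with index $-1/\beta$. We call such a market *$\beta$-regular*. It satisfies (4.2) for any $q_n\to0$, with $b_n=r(q_n)$. Integrability forces $\beta\ge1$ in this case.

THEOREM 4.1 (Threshold for pure nodes). *Assume* (4.1) *and* (4.2), *and take any equilibrium of each market.*

(a) *Let $\alpha>\max(\beta,1)$. Conditionally on $S>b_n$,*

$$(e,\;Y/S)\to(\mathbf 1_T,\mathbf 1_T)\quad\text{in distribution},\qquad\text{where }P(T=t)=p_t.$$

*Moreover, $P(S>sb_n)/q_n\to s^{-\beta}$ for every $s>0$.*

(b) *Let $\alpha<\beta$. There is a constant $C$, depending only on $K,\alpha,\beta,p$ and $\sigma_0$, such that for every $\tau\in(0,1)$,*

$$\limsup_{n\to\infty}P\Big(\min_tY_t/S\le\tau\;\Big|\;S>b_n\Big)\le C\,\tau^{\beta/\alpha-1}.$$

In case (a), a star spends almost all her effort on one topic and gets almost all her followers from it. Every topic has such stars. In case (b), the membership vectors of the stars stay away from the whole boundary of the simplex, in probability. Talent does not move the threshold. Stars with no comparative advantage specialize in (a), and stars with a large one remain mixed in (b).

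The idea behind (a) is as follows. After rescaling, we compare the unknown return $\varphi_t(z)$ with the barrier $\Psi(z)=z^{\alpha/\beta}+\ell z$, where $\ell>0$. Call a rank a *bargain* if it pays more than the barrier allows for its cost. Since $\Psi$ is superadditive, a producer who could beat the barrier by specializing must hold a bargain, however she divides her effort. We show that there would be more such producers than bargains. The linear term removes all bargains at small scales, which is why the behavior of ordinary producers does not matter.

COROLLARY 4.2 (Blotto games with Zipf prizes). *Assume* (4.1). *In the $M$-player game, let $\rho_{tj}=(p_t/j)^{1/\beta}$, and let $k=k_M\to\infty$ with $k/M\to0$. Then Theorem* 4.1 *applies to every sequence of symmetric Bayes–Nash equilibria, with $q_M=k/M$ and $b_M=k^{-1/\beta}$.*

Here $Y_t$ is a player's expected reward, given her own type and effort.

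*When all producers are pure.* Call an equilibrium *single-topic* if almost every producer has $Y_t>0$ for at most one $t$. The network (3.3) then follows PCM exactly.

Let $\nu_t$ be the law of $r_t(U)$ restricted to $(0,\infty)$, and let $\nu=\sum_t\nu_t$. The total mass $\varepsilon$ of $\nu$ is the number of rewarded positions per producer. When $\varepsilon\le1$ and $\nu$ has a positive density, define $W(a)\ge0$ by

$$\nu\big((W(a),\infty)\big)=\min\{\bar G(a),\varepsilon\}. \tag{4.3}$$

This is the reward that ability $a$ would receive if the positions were handed out one per producer, in order of ability.

THEOREM 4.3 (Exact criterion). *Let $\sigma\equiv(1,\dots,1)$, and let $G$ be strictly increasing on $[0,\infty)$. Suppose that each $r_t$ is unbounded with $r_t(1)=0$, and that $\nu$ has a strictly decreasing density. A single-topic equilibrium exists if and only if $\varepsilon\le1$ and*

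$$W(a+a')\ge W(a)+W(a')\qquad\text{for all }a,a'\ge0. \tag{4.4}$$

*In that case $S=W(A)$ almost surely in every equilibrium. If in addition* (4.4) *is strict whenever $W(a)$ and $W(a')$ are both positive, then every equilibrium is single-topic.*

Condition (4.4) is the superadditive order of reliability theory [Barlow and Proschan (1975)]. It says that attention is more unequal than ability, in a precise sense.

*Recovering the topics.* Divide the consumers into finitely many groups, and regard each $\mu_t$ as a distribution on these groups. Sample $M$ producers independently from an equilibrium, and generate their follows by (3.3). Let $D_v$ be the in-degree of producer $v$, counted with multiplicity. Let $\hat\eta_v$ be the empirical distribution of her followers over the groups.

COROLLARY 4.4 (Consistency). *Take any equilibrium of a $\beta$-regular market whose ability has tail index $\alpha>\beta$. Let $d_M\to\infty$ with $M\,P(D>d_M)\to\infty$. Then the empirical distribution of $\{\hat\eta_v:D_v>d_M\}$ converges weakly, in probability, to $\sum_tp_t\delta_{\mu_t}$.*

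Thus the network identifies $K$ and $\mu_1,\dots,\mu_K$ as soon as the audiences are distinct. There may be more topics than groups, and no consumer needs to have a single interest.

4.1. *Network properties.*

*Degree distribution.* In the setting of Corollary 4.4, the in-degree has tail index $\beta$. The condition for pure stars can therefore be read as saying that in-degree has a heavier tail than ability.

*Topic sizes.* Let $r_t=w_tr$, where $w_t$ measures the size of the audience of topic $t$. By Theorem 4.1(a), the share of stars on that topic is proportional to $w_t^\beta$. For $\beta>1$, stars are thus spread more unevenly across topics than consumers are. Chakrabarti (2017) observed an imbalance in the same direction on Twitter, although for all producers and not only for stars.

## 5. Examples.

In both examples $\sigma\equiv(1,\dots,1)$, $\bar G(a)=(1+a)^{-\alpha}$ and $\beta>1$.

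*A market that follows PCM.* Let $r_t(q)=((\varepsilon_t/q)^{1/\beta}-1)_+$, with $\varepsilon_t>0$ and $\varepsilon=\sum_t\varepsilon_t\le1$. Then

$$\nu((s,\infty))=\varepsilon(1+s)^{-\beta},\qquad W(a)=\big(\varepsilon^{1/\beta}(1+a)^{\alpha/\beta}-1\big)_+.$$

For $\alpha\ge\beta$, the function $W$ is convex and vanishes at zero, so (4.4) holds. For $\alpha>\beta$ it holds strictly, and every equilibrium is single-topic. For $\alpha<\beta$, the function $W$ grows sublinearly, and no equilibrium is single-topic.

*A market that hides its topics.* Let $r_t(q)=w_t(q^{-1/\beta}-1)$, with $w_t>0$ and $\sum_tw_t=1$, and let $\alpha\le\beta$. If everyone chooses $e=w$, then

$$\varphi_t(z)=w_t\big((1+z/w_t)^{\alpha/\beta}-1\big).$$

By Jensen's inequality, $e=w$ is a best response, so this is an equilibrium. Every producer has the follower distribution $\sum_tw_t\mu_t$. The law of the network depends on the audiences only through this average, so they cannot be identified.

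When $\alpha=\beta$ and the topics have equal sizes, the two examples satisfy (4.1) and (4.2) with the same $\alpha$, $\beta$ and $p$. One has an equilibrium with pure stars, and the other has an equilibrium with evenly mixed stars. The tails therefore cannot decide the critical case.

## 6. Conclusions.

The single-topic assumption of PCM can be derived from incentives, under conditions that can be stated exactly. For rewards with tail index at least one, the stars specialize when attention has a heavier tail than ability, and diversify when it has a lighter tail. In the first case, competition supplies the nearly pure nodes that mixed-membership methods need. Purity of all producers is more demanding, and is governed by the superadditivity condition (4.4).

Several questions remain open. We do not settle the range $\beta<\alpha\le1$, which can arise for sequences of finite games. For $\alpha<\beta$, we show that stars are mixed but do not find their limiting memberships. For finite games, we treat only symmetric equilibria, and ranks that grow with $M$. Finally, the model has no followers who are drawn by fame alone. Chakrabarti (2017) suggested that such followers explain the slight decline of fitted purity with in-degree on Twitter, and adding them to the game is a natural next step.

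## SUPPLEMENTARY MATERIAL

**Supplement A: Proofs.** Besides Helly's selection theorem, we use the following standard facts.

- **(F1)** A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values [Glicksberg (1952)].
- **(F2)** If monotone functions $f_n$ converge pointwise to $f$, then $f_n(x_n)\to f(x)$ whenever $x_n\to x$ and $f$ is continuous at $x$. If $f$ is continuous, the convergence is uniform on compact intervals.
- **(F3)** Let finite measures $m_n$ converge weakly to $m$. Suppose that $g_n\ge0$ and that, for $m$-almost every $x$, $\liminf g_n(x_n)\ge g(x)$ whenever $x_n\to x$. Then $\liminf\int g_n\,dm_n\ge\int g\,dm$. For uniformly bounded $g_n$, the corresponding statement for upper limits also holds. Both follow from Skorokhod's representation and Fatou's lemma.
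- **(F4)** If $\bar H$ is regularly varying with index $-\alpha<-1$, then $\int_x^\infty\bar H\sim x\bar H(x)/(\alpha-1)$. This is Karamata's theorem [Bingham, Goldie and Teugels (1987)].
- **(F5)** Let $g(z,\sigma)$ be convex in $z\in\mathbb R^K$ and integrable in $\sigma$ for every $z$. Then every subgradient of $Eg(\cdot,\sigma)$ at $z$ is the expectation of a measurable selection of subgradients of $g(\cdot,\sigma)$ at $z$ [Rockafellar and Wets (1982)].

### A.1. Proof of Proposition 3.1.

Put $R=\sum_t\int_0^1r_t$. In any profile, a producer's upper quantile $U_t$ on topic $t$, with ties broken at random, is uniform. Also $Y_t=E[r_t(U_t)\mid X_t]$. Hence $ES=R$.

*Existence.* The set $\mathcal M$ of profiles is convex and weakly compact. For $h>0$, put $r_t^h=\min(r_t,1/h)$. Let $\xi$ be uniform on $[0,1]$ and independent of everything else. For $\pi\in\mathcal M$, define

$$\varphi_t^h(z;\pi)=\int_0^1r_t^h\big(P_\pi(X_t+h\xi>z+hy)\big)\,dy.$$

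This function is bounded and continuous in $z$. Under weak convergence of $\pi$, it converges uniformly in $z$, because the smoothed distribution functions do. Therefore $E_{\pi'}\sum_t\varphi_t^h(X_t;\pi)$ is jointly continuous in $(\pi,\pi')$ and linear in $\pi'$. Applying (F1) to the set of maximizers $\pi'$ gives a profile $\pi^h$ such that

$$E_{\pi'}\sum_t\varphi_t^h(X_t;\pi^h)\le E_{\pi^h}\sum_t\varphi_t^h(X_t;\pi^h)=\sum_t\int_0^1r_t^h\le R\qquad\text{for all }\pi'\in\mathcal M.$$

Let $\pi^h\to\pi$ along a sequence $h\to0$. Define $\varphi_t^-(z)=r_t(P_\pi(X_t\ge z))$, the reward of a producer who loses all ties. We have $\varphi_t^h(z;\pi^h)\ge r_t^h(P_{\pi^h}(X_t\ge z-h))$. The portmanteau theorem then gives $\liminf\varphi_t^h(z;\pi^h)\ge\varphi_t^-(z)$. By Fatou's lemma,

$$E_{\pi'}\sum_t\varphi_t^-(X_t)\le R\qquad\text{for all }\pi'\in\mathcal M.$$

Define $V^-$ like $V$, with $\varphi_t^-$ in place of $\varphi_t$. Since $\varphi_t^-$ is nondecreasing and left-continuous, the supremum may be taken over rational $e$. Let $\pi'$ choose the best of the first $j$ rational vectors, and let $j\to\infty$. This shows that $EV^-(A,\sigma)\le R$.

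With ability $(1+\delta)a$, a producer can strictly raise all the qualities of any allocation available at ability $a$. Hence $V(a,\sigma)\le V^-((1+\delta)a,\sigma)$ for every $\delta>0$. For each $\sigma$, the monotone function $V^-(\cdot,\sigma)$ has only countably many jumps. Since $A$ is atomless and independent of $\sigma$, it follows that $V\le V^-$ almost surely. Under $\pi$ we thus have $S\le V\le V^-$ and $ES=R\ge EV^-$. So $S=V$ almost surely.

*Properties of an equilibrium.* Producers with $A\sigma_0\ge z$ have positive mass, and they satisfy $S\ge\varphi_t(z)$. Since $ES<\infty$, the value $\varphi_t(z)$ is finite.

Suppose that $X_t$ has an atom at $z$, and that $r_t$ is not constant on the interval in (3.1). Then $\varphi_t(z+)>\varphi_t(z)$. Consider a producer who optimally chooses $X_t=z$. A slightly abler producer with the same talents can copy her other qualities and exceed $z$ on topic $t$. So $V(\cdot,\sigma)$ jumps at her ability. This has probability zero, a contradiction. Therefore $Y_t=r_t(U_t)$ almost surely. ∎

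### A.2. Two lemmas.

Let $\omega(y)=\min(y_+,1)$. This function is nondecreasing and subadditive on $\mathbb R$. For a nondecreasing function $\varphi$, write

$$\varphi^{\leftarrow}(s)=\inf\{z\ge0:\varphi(z)\ge s\}.$$

This is the cost of the reward $s$. The first lemma bounds the supply of bargains.

LEMMA A.1. *Let $\varphi,\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Let $\Psi$ be continuous and unbounded, with $\Psi(0)=0$ and $\Psi(\infty)=\infty$. For every measurable $f\ge0$,*

$$\int_0^\infty\omega\big(s-\Psi(\varphi^{\leftarrow}(s))\big)f(s)\,ds\le\int_0^\infty\int_0^{\omega(\varphi(x)-\Psi(x))}f(\Psi(x)+h)\,dh\,d\Psi(x).$$

PROOF. Fix $h\in(0,1)$, and let $L_h=\{s:s-\Psi(\varphi^{\leftarrow}(s))>h\}$. This is a subset of $(h,\infty)$. The map $x\mapsto\Psi(x)+h$ carries $d\Psi$ to Lebesgue measure on $(h,\infty)$.

If $s=\Psi(x)+h$ lies in $L_h$, then $\Psi(\varphi^{\leftarrow}(s))<\Psi(x)$. Hence $\varphi^{\leftarrow}(s)<x$, and so $\varphi(x)\ge s$. Thus

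$$\int_{L_h}f\le\int I\{\varphi(x)-\Psi(x)\ge h\}\,f(\Psi(x)+h)\,d\Psi(x).$$

Integrating over $h\in(0,1)$ gives the claim. ∎

The second lemma chooses units in which qualities on different topics can be compared.

LEMMA A.2. *Let $0<\alpha<\infty$. There are $\lambda_1,\dots,\lambda_K>0$ and a random topic $J$, determined by $\sigma$ and independent randomization, with the following property. Writing $m=\max_t\lambda_t\sigma_t$, we have $\lambda_J\sigma_J=m$ and $E[m^\alpha I\{J=t\}]=p_t$ for all $t$.*

PROOF. Consider the convex function

$$z\mapsto E\max_t\big(\exp(z_t)\sigma_t^\alpha\big)-\sum_tp_tz_t.$$

With $z^*=\max_tz_t$, it is at least $\sigma_0^\alpha\exp(z^*)-z^*+\sum_tp_t(z^*-z_t)$. So it tends to infinity with $|z|$, and it has a minimizer $z$. Put $\lambda_t=\exp(z_t/\alpha)$.

The subgradients of the maximum are the convex combinations of the vectors $m^\alpha\mathbf 1_t$ over the maximizing topics $t$. By (F5), $p$ is the expectation of a measurable choice of such combinations. Use their weights as the conditional law of $J$ given $\sigma$. ∎

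### A.3. Proof of Theorem 4.1.

*Rescaling.* Choose $a_n$ with $\bar G(a_n)=q_n$, so that $a_n\to\infty$. Let $P_n=P/q_n$, and let $E_n$ denote integration against $P_n$. For positive constants $\lambda_t$ to be specified, put

$$Z_t=\lambda_tX_t/a_n,\qquad\varphi_t^n(z)=\varphi_t(a_nz/\lambda_t)/b_n,$$

where $\varphi_t$ belongs to the $n$th equilibrium. Throughout this subsection, $Y_t$ and $S$ are divided by $b_n$. Thus $Y_t=\varphi_t^n(Z_t)$, and the stars are the producers with $S>1$.

By Proposition 3.1 and (4.2), for every $s>0$,

$$P_n(Y_t>s)\to p_ts^{-\beta},\qquad\limsup_nP_n(S>Ks)\le s^{-\beta}. \tag{A.1}$$

Suppose that $\alpha<\infty$, and put $\kappa=\alpha/\beta$. Every producer with $\lambda_t\sigma_0A/a_n\ge z$ has $S\ge\varphi_t^n(z)$. The $P_n$-mass of these producers tends to $(\lambda_t\sigma_0/z)^\alpha$. Comparing this with (A.1) gives

$$\limsup_n\varphi_t^n(z)\le K\big(z/(\lambda_t\sigma_0)\big)^\kappa.$$

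Since $X_t\le A$, we also have $\varphi_t(x)\ge r_t^n(\bar G(x))$. Hence $\liminf_n\varphi_t^n(z)\ge p_t^{1/\beta}(z/\lambda_t)^\kappa$. Apply these bounds at the powers of 2 and use monotonicity. We obtain constants $0<c_0<C_0$ such that, on any compact subinterval of $(0,\infty)$ and for all large $n$,

$$c_0z^\kappa\le\varphi_t^n(z)\le C_0z^\kappa. \tag{A.2}$$

**Part (a).** Steps 1 to 3 treat $\alpha<\infty$, so that $1<\kappa<\infty$. Take $\lambda$, $J$ and $m$ from Lemma A.2, and set $B=mA/a_n$. A producer who put all her effort on $J$ would have $Z_J=B$. So, almost surely,

$$Z_t\le Be_t,\qquad\sum_tZ_t\le B,\qquad S\ge\varphi_J^n(B). \tag{A.3}$$

The variable $m$ is bounded above and away from zero, and $(m,J)$ is independent of $A$. By (4.1),

$$P_n(B>x,\;J=t)\to p_tx^{-\alpha}\qquad\text{for all }x>0. \tag{A.4}$$

By (A.2) and Helly's theorem, every subsequence has a further subsequence along which each $\varphi_t^n$ converges pointwise to a nondecreasing function $\psi_t$, with $c_0z^\kappa\le\psi_t(z)\le C_0z^\kappa$. We work along such a subsequence and show that $\psi_t(z)=z^\kappa$.

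We will use the fact that

$$\liminf_n(\varphi_t^n)^{\leftarrow}(s_n)\ge\psi_t^{\leftarrow}(s)\qquad\text{whenever }s_n\to s>0. \tag{A.5}$$

Indeed, if $z<\psi_t^{\leftarrow}(s)$, then $\psi_t(z)<s$, and so $\varphi_t^n(z)<s_n$ for large $n$. Write $f(s)=\beta s^{-\beta-1}$ and $g(x)=\alpha x^{-\alpha-1}$.

*Step 1: $\psi_t(z)\le z^\kappa$.* Fix $\ell>0$ and let $\Psi(z)=z^\kappa+\ell z$. Define

$$d_t^n(x)=\omega\big(\varphi_t^n(x)-\Psi(x)\big),\qquad\zeta_t^n(s)=\omega\big(s-\Psi((\varphi_t^n)^{\leftarrow}(s))\big).$$

Define $d_t$ and $\zeta_t$ in the same way from $\psi_t$.

The function $\Psi$ is increasing and superadditive, so (A.3) gives

$$\varphi_J^n(B)-\Psi(B)\le\sum_t\big(Y_t-\Psi(Z_t)\big).$$

Since $(\varphi_t^n)^{\leftarrow}(Y_t)\le Z_t$, and $\omega$ is nondecreasing and subadditive,

$$d_J^n(B)\le\sum_t\zeta_t^n(Y_t).$$

Fix $x_0,s_0>0$, and integrate over $\{B>x_0\}$. Using $\zeta_t^n(s)\le s$ for $s\le s_0$, we get

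$$E_n[d_J^n(B);\,B>x_0]\le\sum_tE_n[\zeta_t^n(Y_t);\,Y_t>s_0]+Ks_0\,P_n(B>x_0).$$

Let $n\to\infty$. On the left, use (A.4), (F2) and (F3). On the right, use (A.1), (A.5) and the upper-limit form of (F3). Then let $s_0\to0$, and after that let $x_0\to0$. The result is

$$\sum_tp_t\int_0^\infty d_t\,g\,dx\le\sum_tp_t\int_0^\infty\zeta_t\,f\,ds. \tag{A.6}$$

The left side is finite. Indeed $d_t\le1$, and $d_t$ vanishes near zero, because $C_0z^\kappa\le\ell z$ there.

Since $f$ is decreasing, Lemma A.1 gives $\int\zeta_tf\,ds\le\int d_t\,f(\Psi)\Psi'\,dx$. Now $\Psi'(x)\le\kappa\Psi(x)/x$ and $\Psi(x)>x^\kappa$. Hence

$$f(\Psi(x))\Psi'(x)\le\frac{\alpha}{x}\Psi(x)^{-\beta}<g(x)\qquad\text{for all }x>0.$$

This contradicts (A.6) unless every $d_t$ vanishes almost everywhere. So $\psi_t\le\Psi$ almost everywhere, and hence everywhere by monotonicity. Let $\ell\to0$.

*Step 2: $\psi_t(z)\ge z^\kappa$.* For $x>0$, (A.3) implies that

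$$\sum_t\big((\varphi_t^n)^{\leftarrow}(Y_t)-x\big)_+\le\sum_t(Z_t-x)_+\le(B-x)_+.$$

The tail of $mA$ is regularly varying with index $-\alpha<-1$. By (F4) and (A.4), $E_n(B-x)_+\to x^{1-\alpha}/(\alpha-1)$. Apply (A.1), (A.5) and (F3) on $\{Y_t>s_0\}$, and let $s_0\to0$. This gives

$$\sum_tp_t\int\big(\psi_t^{\leftarrow}(s)-x\big)_+f(s)\,ds\le\frac{x^{1-\alpha}}{\alpha-1}=\int\big(s^{1/\kappa}-x\big)_+f(s)\,ds.$$

By Step 1, $\psi_t^{\leftarrow}(s)\ge s^{1/\kappa}$. So $\psi_t^{\leftarrow}(s)=s^{1/\kappa}$ for almost every $s>x^\kappa$. As $x$ is arbitrary, $\psi_t(z)=z^\kappa$.

The limit does not depend on the subsequence. By (F2), $\varphi_t^n(z)\to z^\kappa$ uniformly on compact subsets of $[0,\infty)$, along the full sequence.

*Step 3: concentration of effort.* We prove the following claim.

$(\ast)$ Let $s,\delta>0$. For large $n$, outside a set of $P_n$-mass at most $\delta$, every producer with $S>s$ has a topic $t^*$ with $e_{t^*}\ge1-\delta$ and $\sum_{t\ne t^*}Y_t\le\delta$.

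Choose $x_1>0$ with $Kx_1^\kappa<s$, and $x_2>x_1$ with $x_2^{-\alpha}<\delta$. For large $n$, no producer with $B<x_1$ has $S>s$, and $P_n(B>x_2)\le\delta$. Uniformly over $B\in[x_1,x_2]$, (A.3) gives

$$B^\kappa-o(1)\le S\le\sum_tZ_t^\kappa+o(1).$$

Consider the compact set where $x_1\le B\le x_2$, $Z\ge0$ and $\sum_tZ_t\le B$. On this set, the continuous function $B^\kappa-\sum_tZ_t^\kappa$ is nonnegative. Since $\kappa>1$, it vanishes only when $Z=B\mathbf 1_t$ for some $t$. Hence $Z$ is uniformly within $o(1)$ of some $B\mathbf 1_{t^*}$. Claim $(\ast)$ follows, because $e_{t^*}\ge Z_{t^*}/B$ and $Y_t=Z_t^\kappa+o(1)$.

*Step 4: claim $(\ast)$ for $\alpha=\infty$.* Take $\lambda_t=1/\operatorname{ess\,sup}\sigma_t$ and $B=A/a_n$. Again $Z_t\le Be_t$. For $z\in(0,1)$, (4.1) gives

$$P_n(\lambda_t\sigma_tB\ge z)\ge P(\lambda_t\sigma_t\ge\sqrt z)\,P_n(B\ge\sqrt z)\to\infty.$$

All these producers have $S\ge\varphi_t^n(z)$. By (A.1), $\varphi_t^n(z)\to0$ for every $z<1$.

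Fix $\delta'\in(0,1/2)$. We have $P_n(B>1+\delta')\to0$. For large $n$, a producer with $S>s$ must have $Z_{t^*}\ge1-\delta'$ for some $t^*$. If also $B\le1+\delta'$, then $e_{t^*}\ge(1-\delta')/(1+\delta')$. Her other qualities are at most $2\delta'<1$, so their rewards tend to zero uniformly. Taking $\delta'$ small proves $(\ast)$.

*Step 5: conclusion.* Let $\delta<\min(s,1/2)$, so that $t^*$ is the topic with the largest effort. Outside the exceptional set in $(\ast)$,

$$\{Y_t>s\}\subseteq\{S>s,\;t^*=t\}\subseteq\{Y_t>s-\delta\}.$$

Use (A.1) and let $\delta\to0$. This shows that $P_n(S>s,\,t^*=t)\to p_ts^{-\beta}$. Summing over $t$ gives the tail of $S$. Taking $s=1$ and using $(\ast)$ once more gives the convergence in distribution.

**Part (b).** Here $\kappa<1$. Take $\lambda_t=1$ and $B=A/a_n$, and define

$$V_n(b,\sigma)=\sup_e\sum_t\varphi_t^n(b\sigma_te_t).$$

By (A.2), $V_n(b,\sigma)\le KC_0b^\kappa$ on compact subintervals of $(0,\infty)$, for large $n$. Fix $x_1>0$ with $KC_0x_1^\kappa<1$. Then all stars have $B\ge x_1$ for large $n$.

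Fix a topic $t$ and $\delta\in(0,1]$, and put

$$\tau=\frac{c_0(\delta\sigma_0)^\kappa}{2KC_0}.$$

Call $b$ *narrow* for $\sigma$ if the type $(b,\sigma)$ has a best response with $Y_t\le\tau S$. The type $((1+\delta)b,\sigma)$ can copy such a response on the other topics and spend the extra ability $\delta b$ on topic $t$. So, for narrow $b$ in a fixed compact interval and for large $n$,

$$V_n((1+\delta)b,\sigma)-V_n(b,\sigma)\ge\varphi_t^n(\delta\sigma_0b)-\tau KC_0b^\kappa\ge\tfrac12c_0(\delta\sigma_0b)^\kappa. \tag{A.7}$$

Fix $\sigma$ and an interval $[x,2x]$. Take any family of narrow points in it whose consecutive ratios are at least $1+\delta$. Their increments in (A.7) are over nonoverlapping intervals, so they sum to at most $V_n(4x,\sigma)\le KC_0(4x)^\kappa$. The family therefore has at most $C_1\delta^{-\kappa}$ members.

Choose a maximal such family. Every narrow point of $[x,2x]$ is within a factor $1+\delta$ of one of its members. By (4.1) and (F2), each of these neighborhoods has mass at most $C_2\delta x^{-\alpha}$ under the $P_n$-law of $B$, for large $n$. All the bounds are uniform in $\sigma$, and $B$ is independent of $\sigma$. Hence

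$$\limsup_nP_n(Y_t\le\tau S,\;x\le B\le2x)\le C_1C_2\,\delta^{1-\kappa}x^{-\alpha}.$$

Sum over $x=2^ix_1$ for $0\le i<j$. The remaining mass $P_n(B>2^jx_1)$ tends to $(2^jx_1)^{-\alpha}$, which vanishes as $j\to\infty$. We obtain

$$\limsup_nP_n(Y_t\le\tau S,\;S>1)\le C_3\delta^{1-\kappa}=C_4\tau^{1/\kappa-1}.$$

Now sum over $t$, and divide by $P_n(S>1)\ge P_n(Y_1>1)\to p_1$. This proves (b) for all $\tau$ that correspond to some $\delta\le1$. For larger $\tau$, it holds after increasing the constant. ∎

### A.4. Proof of Corollary 4.2.

Fix $u>0$, and let $N\sim\mathrm{Bin}(M-1,ku/M)$. By (3.2),

$$r_t(q_Mu)/b_M=p_t^{1/\beta}\,E\Big[\Big(\frac{k}{1+N}\Big)^{1/\beta}\Big].$$

We have $N/k\to u$ in probability. The integrand is bounded on $\{N\ge ku/4\}$. It never exceeds $k^{1/\beta}$, and $P(N<ku/4)$ is exponentially small in $k$ by Chernoff's bound. So the expectation tends to $u^{-1/\beta}$, which is (4.2). ∎

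### A.5. Proof of Theorem 4.3.

Let $f$ be the density of $\nu$. It is positive because it is strictly decreasing. When $\varepsilon\le1$, define $a_0\ge0$ by $\bar G(a_0)=\varepsilon$. Then $W$ is continuous, vanishes on $[0,a_0]$, and increases strictly to infinity beyond $a_0$. On $(0,\infty)$, the law of $W(A)$ is $\nu$. We write $V(a)$ for $V(a,\sigma)$, and note that $\varphi_t\le V$.

*Necessity.* In a single-topic equilibrium, Proposition 3.1 gives $\varepsilon=\sum_tP(Y_t>0)\le1$. It also shows that $S=V(A)$ has the same law as $W(A)$. Both functions are nondecreasing, $W$ is continuous, and $G$ is strictly increasing. Hence $V=W$.

Almost every producer with $Y_t>0$ satisfies

$$W(A)=Y_t\le\varphi_t(A)\le V(A)=W(A).$$

The support of $\nu_t$ is the whole half-line, since $r_t$ is continuous and unbounded with $r_t(1)=0$. So $\varphi_t=W$ on a dense subset of $(a_0,\infty)$, and therefore everywhere by monotonicity. Splitting ability $a+a'$ between two topics now gives

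$$W(a+a')=V(a+a')\ge\varphi_1(a)+\varphi_2(a')=W(a)+W(a').$$

*Sufficiency.* Let a producer with $A>a_0$ put all her effort on topic $t$ with probability $(d\nu_t/d\nu)(W(A))$. Let the others exert no effort. For $z>a_0$, we have $P(X_t>z)=P(X_t\ge z)=\nu_t((W(z),\infty))$. By continuity of $r_t$, it follows that $\varphi_t(z)=W(z)$. For $z\le a_0$, both sides are zero by monotonicity. By (4.4), no division of effort earns more than $W(A)$. So this profile is an equilibrium.

*All equilibria.* Assume $\varepsilon\le1$ and (4.4), and take any equilibrium. Put

$$d(x)=\omega\big(V(x)-W(x)\big),\qquad\zeta(s)=\omega\big(s-W(V^{\leftarrow}(s))\big).$$

Since $V(X_t)\ge Y_t$, we have $V^{\leftarrow}(Y_t)\le X_t$. As in Step 1 above, superadditivity gives $d(A)\le\sum_t\zeta(Y_t)$. Take expectations and apply Lemma A.1 with $\varphi=V$ and $\Psi=W$:

$$\int d\,dG\le\int\zeta f\,ds\le\int\!\!\int_0^{d(x)}f(W(x)+h)\,dh\,dW(x)\le\int d\,f(W)\,dW\le\int d\,dG.$$

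The last inequality holds because, by (4.3), $f(W)\,dW$ is the restriction of $dG$ to $(a_0,\infty)$.

All the terms are finite, so they are equal. Since $f$ is strictly decreasing, equality in the third inequality forces $d=0$ almost everywhere for $dW$. The double integral is then zero, and so $\int d\,dG=0$. Thus $V(A)\le W(A)$ almost surely. Both have mean $\sum_t\int r_t$, so they are equal almost surely. As before, $V=W$ everywhere.

Finally, suppose that (4.4) is strict as stated, and that a producer has two positive rewards. Since $W(X_t)\ge Y_t$ for each $t$, we get

$$W(A)>\sum_tW(X_t)\ge S.$$

This has probability zero. ∎

### A.6. Proof of Corollary 4.4.

Choose $q_M\to0$ with $r(q_M)=d_M$ for large $M$. Since $\beta\ge1$, Theorem 4.1(a) applies with $b_M=d_M$. It applies equally to any other sequence of thresholds tending to infinity. So $S$ has a regularly varying tail with index $-\beta$.

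For fixed $\delta>0$, Poisson tail bounds show that

$$P\big(D>d,\;S\le(1-\delta)d\big)+P\big(D\le d,\;S>(1+\delta)d\big)$$

is exponentially small in $d$. It is therefore $o(P(S>d))$. Letting $\delta\to0$, we see that the symmetric difference of $\{D>d\}$ and $\{S>d\}$ has probability $o(P(S>d))$.

Hence, conditionally on $D>d_M$, the follower distribution $\eta$ converges in law to $\mu_T$. Given $D$ and $\eta$, we have $E\|\hat\eta-\eta\|_2^2\le1/D$. So $\hat\eta$ has the same conditional limit.

The number of sampled producers with $D_v>d_M$ tends to infinity in probability. Given that number, they are independent draws from this conditional law. Chebyshev's inequality, applied to bounded continuous test functions, completes the proof. ∎
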